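# Latent variable selection in polynomial time for generic structural equation models with feedback and bounded in-degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an exploratory structural equation model, the latent variables are regressed on one another and sparsity is used to decide which of them are outcomes. With feedback and independent Gaussian residuals of unknown variances, this requires a nonconvex search over exponentially many path diagrams. We show that the search can be done in polynomial time for generic parameter values when each equation has at most $d$ predictors, with $d$ fixed. For every such diagram, our deterministic algorithm takes the exact, rational latent covariance matrix and returns an exact fit with no more coefficients than the true model. If the diagram is locally identifiable, the fit is a sparsest one and is algebraically equivalent to the truth. The algorithm then also decides whether a given variable is an outcome in all, some or none of the sparsest models obeying the bound $d$. For a sample version, sample size and running time are polynomial in the dimension and in the reciprocals of two separation margins.

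*Keywords:* Computational complexity, Feedback, Oracle property, Structural equation models, Variable selection

*2020 MSC:* 62H22, 62H25, 68Q25

## 1. Introduction

A structural equation model (SEM) is usually fitted after its latent variables have been divided into outcomes and explanatory variables. Zhang, Tian and Tang [19] proposed to learn this division. They allowed each latent variable to depend on all the others and penalized the coefficients. Their aim was to avoid both prior knowledge of the path diagram and a costly comparison of competing diagrams.

Their theory does not show that this aim is attainable. It concerns a local maximizer near the truth, and it assumes a nonsingular information matrix. With $q\ge2$ latent variables that matrix is singular, because $q^2$ structural parameters enter through only $q(q+1)/2$ covariances. The task is therefore to find a sparsest member of a continuum of exact fits. We ask whether this can be done efficiently.

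For acyclic diagrams of bounded degree, conditional independence tests give a polynomial-time answer under faithfulness [16]. Other efficient methods restrict the residual variances [10] or use non-Gaussian residuals [7]. The recent latent variable procedure of Zhang, Chen and Moustaki [18] assumes acyclicity.

With Gaussian feedback, Richardson's algorithm [14] is efficient on sparse diagrams. It recovers only the conditional independence class, whose members need not all fit the covariance matrix [9]. Ghassami et al. [9], Améndola et al. [2] and Khorasani et al. [12] use the full likelihood. The consistency theorems in [9, 12] concern global optimizers, while all three papers compute by local search. The problem also amounts to recovering a sparse matrix from its Gram matrix, for which the algorithms in [1, 13] assume a random support.

We give what is, to our knowledge, the first polynomial-time algorithm that succeeds at generic parameter values on **every** diagram of bounded in-degree. Cycles may overlap arbitrarily, reciprocal effects are allowed, and out-degrees are unrestricted. The exponent of the running time depends on the in-degree bound $d$.

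The algorithm rests on a structural theorem. The true equations form an orthonormal basis for the covariance inner product. Generically, the span of any set of them can be split into orthogonal pieces without knowing the diagram. After at most one equation is removed from each piece, the smallest possible support of a nonzero vector has increased. This can happen at most $d+1$ times, so at most $d+1$ equations ever have to be guessed jointly.

Several ingredients have precedents. Recovered residuals serve as instruments in the half-trek criterion [8]. Sparse vectors in a subspace are used in dictionary learning [15]. Our uncrossing of minimal sets follows the theory of atoms of directed graphs [11]. The first round of our splitting rule resembles the detection of sources from marginal independences [17].

Section 2 presents the method and its population properties. Section 3 treats estimated covariance matrices. Section 4 gives examples and Section 5 discusses limitations. Proofs are in Appendices A and B.

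## 2. Latent variable selection by orthogonal splitting

### 2.1. Model formulation

We observe $n$ independent copies of $y$, where

$$y=\mu+\Lambda\omega+\epsilon,\qquad \omega=\Pi\omega+\delta. \tag{1}$$

Here $\omega\in\mathbb R^q$ with $q\geq 2$, the matrix $\Pi$ has zero diagonal, and $\mathbf I-\Pi$ is nonsingular. The errors $\epsilon$ and $\delta$ are independent centered Gaussian vectors with positive diagonal covariance matrices $\Psi_\epsilon$ and $\Psi_\delta$. We assume that the measurement model identifies $\Sigma=\operatorname{cov}(\omega)$.

Put $A=\Psi_\delta^{-1/2}(\mathbf I-\Pi)$, with rows $a_1^\top,\dots,a_q^\top$. Then $A^\top A=\Sigma^{-1}$, so the $a_j$ are orthonormal for

$$\langle x,x'\rangle=x^\top\Sigma x'.$$

Orthogonality refers to this inner product unless stated otherwise. We write $\|\cdot\|_0$ for the number of nonzero entries and $\|\cdot\|$ for the Euclidean or spectral norm.

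A *representation* of $\Sigma$ is a real $q\times q$ matrix $B$ with $B^\top B=\Sigma^{-1}$. Its rows can be ordered and signed so that its diagonal is positive. It then defines a model (1) with $\|B\|_0-q$ nonzero coefficients. Its *in-degree* is the largest number of nonzero entries in a row, minus one. It is *sparsest* if it minimizes $\|B\|_0$ among all representations.

As in [19], variable $v$ is an *outcome* if row $v$ of $\Pi$ is nonzero. This holds exactly when no row of the representation has support $\{v\}$. A variable that is not an outcome is explanatory if it is correlated with another variable, and isolated otherwise. Thus $\Sigma$ and the row supports determine the classification.

### 2.2. The method of variable selection

For a subspace $L$ with orthonormal basis $b_1,\dots,b_r$, let $P(L)=\sum_i b_ib_i^\top$. Then $P(L)\Sigma$ is the orthogonal projection onto $L$, and $P(\mathbb R^q)=\Sigma^{-1}$.

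The *splitting rule* takes a symmetric matrix $P$, an integer $w\geq1$ and a tolerance $\tau\ge0$.

1. Put $H=\Sigma-\Sigma P\Sigma$. Take as vertices all sets $C\subseteq\{1,\dots,q\}$ with $|C|=w$ and $|\det H_{CC}|\le\tau$. Let $X_C$ be the adjugate of $H_{CC}$, padded with zeros to order $q$. The adjugate of a $1\times1$ matrix is 1.
2. Join distinct vertices $C,C'$ if $|\operatorname{tr}(X_C\Sigma X_{C'}\Sigma)|>\tau$. Keep the *simplicial* vertices, those whose neighbors are pairwise adjacent. For each connected component $s$ of the graph they induce, let $G_s$ be the sum of its matrices $X_C$.
3. Let $E_s$ be the Euclidean spectral projector of $\Sigma^{1/2}G_s\Sigma^{1/2}$ for the eigenvalues above $\tau$. Put $P_s=\Sigma^{-1/2}E_s\Sigma^{-1/2}$. Return the nonzero matrices $P_1,\dots,P_m$ so obtained, together with $P_0=P-\sum_{s=1}^mP_s$.

In this section $\tau=0$. If $P=P(L)$, then $x^\top Hx$ is the squared distance from $x$ to $L$. Step 1 therefore looks for vectors of $L$ supported on $w$ coordinates, and Step 2 records which of them fail to be orthogonal.

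Fix $d\ge1$. Let $\phi(b)$ be a positive integer cost that depends only on the support of $b$ and is bounded by a fixed polynomial in $q$. The default is $\phi(b)=\|b\|_0$. Set $F_{d+2}(0)=0$ and $F_{d+2}(P)=\infty$ for $P\ne0$. For $w\le d+1$, split $P$ with the integer $w$ and set

$$F_w(P)=F_{w+1}(P_0)+\sum_{s=1}^m\min_b\big\{\phi(b)+F_{w+1}(P_s-bb^\top)\big\}. \tag{2}$$

The $s$th minimum is over all $b$ with

$$\|b\|_0\le d+1,\qquad b^\top\Sigma b=1,\qquad P_s\Sigma b=b, \tag{3}$$

and an empty minimum is $\infty$. The method evaluates $F_1(\Sigma^{-1})$ and returns the chosen vectors $b$ as the rows of $B$.

### 2.3. Population properties

For a row set $I$ and a column set $Z$ with $|Z|=|I|-1$, let $c(I,Z)$ be the vector of signed maximal minors of $A_{I,Z}$. It is indexed by $I$, extended by zeros to $\mathbb R^q$, and annihilates the columns in $Z$. Consider the following polynomials in the entries of $A$:

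$$\text{all minors of }A,\qquad\text{all products }c(I,Z)^\top c(I',Z'). \tag{4}$$

Call $A$ *regular* if every polynomial in (4) that vanishes at $A$ vanishes at all matrices with the same support. On any support, regularity holds outside a proper algebraic subset, and hence almost everywhere.

Let $\mathcal S$ be the support of $A$, and let $f(B)=B^\top B$. We use three conditions.

**(C1)** $A$ has in-degree at most $d$.

**(C2)** $A$ is regular.

**(C3)** The restriction of $f$ to $\mathbb R^{\mathcal S}$ has injective derivative at some point.

Condition (C3) is generic local identifiability of the true diagram alone. It holds for every diagram without reciprocal pairs, since the derivative $B\mapsto B+B^\top$ at the identity is then injective; see [2]. Two supports are *algebraically equivalent* if their images under $f$ satisfy the same polynomial equations.

For a set $J$ of rows, let $L_J=\operatorname{span}\{a_j:j\in J\}$. The *level* of $J$ is the minimum of $\|x\|_0$ over nonzero $x\in L_J$. The empty set has level $\infty$.

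**Theorem 1 (Splitting).** *Assume (C2), and let $J$ have level at least $w$. Applied to $P(L_J)$ with the integer $w$ and $\tau=0$, the splitting rule returns $P(L_{U_0}),\dots,P(L_{U_m})$ for a partition $J=U_0\cup\dots\cup U_m$, where $U_0$ may be empty. Moreover:*

*(i) $U_0$ has level at least $w+1$;*

*(ii) each $U_s$ with $s\ge1$ contains a row $j_s$ such that $U_s\setminus\{j_s\}$ has level at least $w+1$.*

**Theorem 2 (Polynomial time).** *Fix $d$. Given a rational positive definite $\Sigma$, a deterministic algorithm computes $F_1(\Sigma^{-1})$ in time polynomial in the bit length of $\Sigma$. If this value is finite, it also returns a representation $B$ of that total cost, with in-degree at most $d$ and real algebraic entries.*

*The value $F_1(\Sigma^{-1})$ is at most the cost of every regular representation of in-degree at most $d$. In particular, under (C1) and (C2), the default cost gives $\|B\|_0\le\|A\|_0$.*

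Theorem 2 requires no identifiability. Under (C3) it solves the selection problem.

**Theorem 3 (Selection).** *Let $\mathcal S$ satisfy (C3). The following hold for all $A\in\mathbb R^{\mathcal S}$ outside a proper algebraic subset.*

*(i) $A$ is sparsest. There are finitely many sparsest representations. Each is regular and has a support algebraically equivalent to $\mathcal S$. At each of them, $f$ restricted to that support has injective derivative.*

*(ii) If (C1) holds with $d$ fixed and $\Sigma$ is rational, the algorithm returns a sparsest representation. One can also decide in polynomial time whether a given variable is an outcome in all, some or none of the sparsest representations of in-degree at most $d$.*

Part (i) is a dimension argument of a known kind; compare [3, Theorem 3]. The new content is part (ii). It also tells the analyst when a label reflects only an arbitrary choice among equally sparse models.

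### 2.4. Correlated explanatory variables

Applications often leave the covariance matrix of the explanatory variables unrestricted. Suppose there are $k$ such variables, and each remaining equation has at most $d$ predictors and an independent residual. The explanatory block can be written as a complete recursive system. After relabeling, row $j\le k$ of $A$ then has support $\{1,\dots,j\}$, so (C1) may fail.

To cover this case, use the default cost and replace the terminal values in (2) by

$$F_{d+2}(P)=hr-r(r-1)/2, \tag{5}$$

where $r$ is the rank of $P$ and $h$ is its number of nonzero diagonal entries.

**Theorem 4 (Unknown explanatory block).** *Fix $d$. Let $A$ have the form just described and satisfy (C2), and let $\Sigma$ be rational. Without knowledge of $k$ or of the block, the recursion with (5) returns in polynomial time a representation $B$ with $\|B\|_0\le\|A\|_0$.*

Under (C3) and for generic $A$, Theorem 3(i) shows that this $B$ is sparsest and algebraically equivalent to the truth. It need not have the same block form.

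## 3. Computational procedure for sample data

### 3.1. Estimating the latent covariance matrix

Let $V=\operatorname{cov}(y)$. Suppose that each $\omega_j$ has two known indicators $u_j,v_j$ that load on it alone, the first with loading one. Suppose also that a third known observed variable $t_j$ has $V_{v_jt_j}\neq0$. Then

$$\Sigma_{jk}=V_{u_ju_k}\quad(j\ne k),\qquad \Sigma_{jj}=V_{u_jv_j}V_{u_jt_j}/V_{v_jt_j}.$$

Substituting sample covariances gives an estimator $\hat\Sigma$. Let $V_{ii}\le1/\beta$ and $|V_{v_jt_j}|\ge\beta$ for all $i,j$, where $0<\beta\le1$. Gaussian concentration and a union bound give, with probability at least $1-\alpha$,

$$\|\hat\Sigma-\Sigma\|\le c_1q\beta^{-5}\sqrt{\ln(q/\alpha)/n} \tag{6}$$

whenever $n\ge c_1\beta^{-4}\ln(q/\alpha)$. Here $c_1$ is an absolute constant.

### 3.2. A finite search

Choose $\tau>0$ and a positive integer $R$. Define

$$\mathcal D_R=\big\{u/(u^\top\hat\Sigma u)^{1/2}:\ u\in\mathbb Z^q\setminus\{0\},\ \|u\|_0\le d+1,\ \|u\|_\infty\le R\big\}.$$

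Run (2) from $\hat\Sigma^{-1}$ with the default cost and these changes:

- Split with $\hat\Sigma$ and tolerance $\tau$. Assign the value $\infty$ if $m>q$.
- Minimize over $\mathcal D_R$ in place of (3).
- Give a terminal matrix $P$ the value 0 if $\|\hat\Sigma^{1/2}P\hat\Sigma^{1/2}\|\le\tau$, and $\infty$ otherwise.

We have $|\mathcal D_R|\le\{q(2R+1)\}^{d+1}$, and each call makes at most $1+q|\mathcal D_R|$ further calls. The search therefore uses $(qR)^{O(d^2)}$ matrix operations, including eigendecompositions.

Two margins govern its accuracy. Under (C1) and (C2), fix a run of the exact recursion that always chooses $b=a_{j_s}$ as in Theorem 1. Call it the *reference run*. Let $\kappa>0$ be the smallest of $1$, $\lambda_{\min}(\Sigma)$, $1/\lambda_{\max}(\Sigma)$, and the nonzero determinants, traces and eigenvalues tested in that run. It plays the role of a strong faithfulness constant.

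Let $\Delta$ be the infimum of $\|B\Sigma B^\top-\mathbf I\|$ over square matrices with $\|B\|_0\le\|A\|_0$ whose support contains the support of no representation. There are finitely many supports, and the sublevel sets of this norm are compact. Hence $\Delta>0$.

**Theorem 5 (Finite-sample selection).** *There is an absolute constant $c$ with the following property. Assume (C1), (C2) and*

$$0<\tau\le\kappa(q+1)^{-d-2},\qquad \|\hat\Sigma-\Sigma\|+R^{-1}\le\tau(\kappa/q)^{c(d+1)^2}. \tag{7}$$

*Then the search returns a nonsingular $q\times q$ matrix $\hat B$ of in-degree at most $d$ with*

$$\|\hat B\|_0\le\|A\|_0,\qquad \|\hat B\Sigma\hat B^\top-\mathbf I\|\le2(q+1)^{d+1}\tau.$$

*If $A$ is sparsest and $2(q+1)^{d+1}\tau<\Delta$, then $\hat B$ has the support of a sparsest representation.*

Combine this with (6), choosing $\tau$ and $R$ according to the margins. For fixed $d$, both sample size and running time are then polynomial in $q$, $1/\kappa$, $1/\Delta$, $1/\beta$ and $\ln(1/\alpha)$.

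### 3.3. Choice of tuning parameters and the oracle property

For a fixed model, asymptotic tuning requires no knowledge of the margins. Under Theorem 3(i), there are finitely many sparsest parameter vectors $\theta^{(1)},\dots,\theta^{(r)}$ of (1). Let $\tilde\theta^{(k)}$ be the *oracle estimator*: the root of the likelihood equations, restricted to the support of $\theta^{(k)}$, that is consistent for $\theta^{(k)}$.

**Corollary 1 (Oracle property).** *Fix a model satisfying (C1) and the hypotheses of Theorem 3. Suppose that the measurement model with unrestricted $\Sigma$ has nonsingular information, and that root-$n$ consistent estimates of its parameters are available. Take $\tau=n^{-1/3}$ and $R=\lceil\sqrt n\rceil$.*

*With probability tending to one, the selected support is that of some $\theta^{(\hat k)}$. The index can be chosen so that one Newton step for the likelihood on this support gives $\hat\theta=\tilde\theta^{(\hat k)}+o_p(n^{-1/2})$.*

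The index $\hat k$ need not converge, since all the $\theta^{(k)}$ give the same distribution.

## 4. Examples

We work with exact $\Sigma$ and generic parameter values.

*A reciprocal pair.* Take $1\to3$, $2\to4$ and $3\rightleftarrows4$. At $w=1$, only variables 1 and 2 are uncorrelated, and they are the simplicial vertices. Their equations are split off, leaving $L_{\{3,4\}}$. At $w=3$ there are four vertices: $a_3$, $a_4$, and the two combinations that eliminate $\omega_3$ or $\omega_4$. Only the first two are simplicial, so both feedback equations are recovered.

*A directed cycle.* Take $1\to2\to\dots\to q\to1$ with $q\ge3$. Nothing separates at $w=1$, and the recursion searches for one equation. Suppose it tries $a_1$. At $w=2$, each pair $i<k$ supports a combination of $a_{i+1},\dots,a_k$. Step 2 builds the intersection graph of these intervals. Its simplicial vertices are the intervals of length one, so all remaining equations appear at once.

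*The diagrams in [19].* Experiment 1 there uses a complete recursive diagram on three variables. Every ordering gives an equally sparse representation, so each variable is an outcome in some sparsest models and not in others. Experiment 2 uses $2\to1\leftarrow3$ and seven isolated variables. The first split already produces ten lines, so every label is determined.

## 5. Discussion

The computational aim of [19] is attainable. For generic parameters and bounded in-degree, feedback does not force an exponential search, whatever the diagram.

The exponent grows quickly with $d$, and we have not implemented the algorithm. The margins $\kappa$ and $\Delta$ can be exponentially small in $q$, so Theorem 5 does not give a polynomial sample size uniformly over all models. The fit in Theorem 3(ii) is sparsest among all models, but the classification compares only those of in-degree at most $d$. We do not know whether all sparsest representations in that theorem have in-degree bounded by a function of $d$.

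## Appendix A: Proofs of the population results

Let $N(I)$ be the union of the supports of the rows in $I$, and put $\sigma(I)=|N(I)|-|I|$. For $x=\sum_jc_ja_j$, put $I(x)=\{j:c_j\ne0\}$.

**Lemma A.1.** *Under (C2), every nonzero $x$ satisfies $\|x\|_0\ge\sigma(I(x))+1$. If equality holds for both $x$ and $x'$, then $\langle x,x'\rangle\neq0$ if and only if $I(x)\cap I(x')\ne\emptyset$.*

**Proof.** Write $I=I(x)$ and $Z=N(I)\setminus\operatorname{supp}(x)$, so that $c_I^\top A_{I,Z}=0$. By regularity, the rank of any submatrix of $A$ equals the size of a maximum matching in its bipartite support graph.

By König's theorem, the graph of $A_{I,Z}$ has a vertex cover $I_1\cup Z_1$ and a matching of the same size. The matching sends $I_1$ into $Z\setminus Z_1$, so $A_{I_1,Z\setminus Z_1}$ has full row rank. The rows in $I\setminus I_1$ vanish on $Z\setminus Z_1$. Hence $c_{I_1}=0$, which forces $I_1=\emptyset$.

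No column of $A_{I,Z}$ is zero, so $Z_1=Z$ and the rank is $|Z|$. The rows are dependent, so $|Z|\le|I|-1$. This is the asserted inequality.

If equality holds, the left kernel of $A_{I,Z}$ is a line. After rescaling, we may assume that $x$ and $x'$ have coefficient vectors $c=c(I,Z)$ and $c'=c(I',Z')$. Orthonormality gives

$$\langle x,x'\rangle=\sum_{j\in I\cap I'}c_jc'_j.$$

This is zero if $I\cap I'$ is empty. Otherwise, multiply each row $j$ of $A$ by $t_j\ne0$. This preserves the support and changes $c(I,Z)^\top c(I',Z')$ into

$$\Big(\prod_{i\in I}t_i\Big)\Big(\prod_{i\in I'}t_i\Big)\sum_{j\in I\cap I'}c_jc_j't_j^{-2}.$$

Every $c_jc'_j$ in the sum is nonzero, so this function of $t$ is not identically zero. By regularity, $c^\top c'\ne0$ at $A$. □

**Lemma A.2.** *For nonempty $I$, the space $L_I$ is spanned by vectors with at most $\sigma(I)+1$ nonzero entries.*

**Proof.** It is a subspace of $\mathbb R^{N(I)}$ of dimension $|I|$. Each vector of a reduced echelon basis vanishes at $|I|-1$ pivot positions. □

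**Proof of Theorem 1.** The matrix $H$ is positive semidefinite with kernel $L_J$. If the level of $J$ exceeds $w$, there are no vertices and we take $U_0=J$. Assume that the level equals $w$.

*Tight sets and atoms.* Call $x\in L_J$ *short* if $\|x\|_0=w$. By Lemma A.2, every nonempty $I\subseteq J$ has $\sigma(I)\ge w-1$. Call $I$ *tight* if equality holds. The lemmas give two facts:

- (a) If $x$ is short, then $I(x)$ is tight and equality holds in Lemma A.1.
- (b) If $I$ is tight, then $L_I$ is spanned by short vectors.

The function $\sigma$ is submodular:

$$\sigma(I\cap I')+\sigma(I\cup I')\le\sigma(I)+\sigma(I').$$

Thus a nonempty intersection of two tight sets is tight. Call the minimal tight sets $T_1,\dots,T_m$ *atoms*. They are pairwise disjoint, and every tight set contains one. Two tight sets intersect exactly when they contain a common atom.

For short $x$, let $\alpha(x)=\{s:T_s\subseteq I(x)\}$, a nonempty set. By (a) and Lemma A.1,

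$$\langle x,x'\rangle\ne0\iff\alpha(x)\cap\alpha(x')\ne\emptyset \tag{A.1}$$

for short $x,x'$. By (a), (b) and minimality, each atom equals $I(x_s)$ for some short $x_s$.

*The graph.* A set $C$ of size $w$ is a vertex exactly when $L_J\cap\mathbb R^C\ne\{0\}$. This intersection is then a line, since otherwise it would contain a nonzero vector with fewer than $w$ nonzero entries. Hence $X_C$ is a positive multiple of $xx^\top$ for the short vector $x$ on $C$. The vertices are therefore the short vectors up to scale, and adjacency is given by (A.1).

If $\alpha(x)=\{s\}$, all neighbors of $x$ share the atom $T_s$, so $x$ is simplicial. If $\alpha(x)$ contains distinct $s,t$, then $x_s$ and $x_t$ are nonadjacent neighbors of $x$. Consequently the components in Step 2 are the sets $\{x:\alpha(x)=\{s\}\}$, one for each atom.

*The pieces.* Let $U_s$ be the union of the sets $I(x)$ with $\alpha(x)=\{s\}$. For such an $x$, fact (b) shows that $L_{I(x)}$ is spanned by short vectors $x'$ with $I(x')\subseteq I(x)$. These also have $\alpha(x')=\{s\}$. So component $s$ spans exactly $L_{U_s}$, and $P_s=P(L_{U_s})$.

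The sets $U_s$ are disjoint, because intersecting tight sets share an atom. With $U_0=J\setminus\bigcup_{s\ge1}U_s$, we get $P_0=P(L_{U_0})$.

Finally, $T_s\subseteq U_s$. Choose any $j_s\in T_s$. Neither $U_0$ nor any $U_s\setminus\{j_s\}$ contains an atom. By (a), their spans contain no short vector, which proves (i) and (ii). □

**Proof of Theorem 2.** *Every finite value gives a representation.* Let $P=P(L)$ for an arbitrary subspace $L$. For each vertex $C$, the matrix $X_C$ is positive semidefinite with range in $L$. Nonadjacent vertices have orthogonal ranges. Thus $P_0,\dots,P_m$ describe an orthogonal decomposition of $L$, and $m\le q$.

Under (3), the matrix $P_s-bb^\top$ describes the orthogonal complement of $b$ in piece $s$. By downward induction on $w$, the vectors attaining a finite $F_w(P)$ form an orthonormal basis of $L$ with that total cost.

*The upper bound.* Let $A$ be any regular representation of in-degree at most $d$. We claim that

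$$F_w(P(L_J))\le\sum_{j\in J}\phi(a_j)$$

whenever $J$ has level at least $w$. For $w=d+2$, the set $J$ must be empty. For smaller $w$, apply Theorem 1 and take $b=a_{j_s}$ in (2). The case $w=1$, $J=\{1,\dots,q\}$ is the asserted bound.

*Running time.* We use cylindrical algebraic decomposition [5], [4, Chapter 11]. For densely encoded rational polynomials in a fixed number of real variables, it performs the following tasks in polynomial bit time:

- listing all realizable sign patterns;
- eliminating quantifiers;
- finding a real algebraic point in a nonempty set defined by sign conditions.

Determinants of polynomial matrices in a fixed number of variables are also computable in polynomial time, by interpolation.

A *family at stage $w$* consists of a set $D\subseteq\mathbb R^k$, with $k\le(d+1)(w-1)$, and a matrix $P(z)$ of rational functions. The set $D$ is given by a quantifier-free formula. For each $z\in D$, the matrix $P(z)$ is defined and equals $P(L)$ for some subspace $L$.

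We show by downward induction that formulas for all level sets of $z\mapsto F_w(P(z))$ can be computed in time polynomial in the sizes of the family and of $\Sigma$. There are polynomially many level sets, since a finite value is an integer at most $q\max\phi$. The case $w=d+2$ is immediate. For smaller $w$, proceed as follows.

1. Partition $D$ by the signs of all determinants and traces in Steps 1 and 2, over all sets $C,C'$ of size $w$. There are polynomially many parts. On each part the graph is constant, so each $G_s$ is a matrix of rational functions.

2. Refine the partition by the signs of the coefficients of the characteristic polynomials of all $Y_s=G_s\Sigma$. On each part, write $\det(t\mathbf I-Y_s)=t^{q-r}\chi(t)$ with $r$ constant and $\chi(0)\ne0$. The matrix $Y_s$ is self-adjoint for our inner product, so
$$P_s=\{\mathbf I-\chi(Y_s)/\chi(0)\}\Sigma^{-1}.$$
Thus every piece is a matrix of rational functions of polynomial size.

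3. For each part, each $s\geq1$ and each support of size at most $d+1$, adjoin the nonzero entries of $b$ as variables and impose (3). Then $P_s-bb^\top$ is a family at stage $w+1$, as is $P_0$. Apply the induction hypothesis and eliminate $b$. Taking unions over supports gives the sublevel sets of each minimum in (2).

4. Refine once more by the signs of all polynomials in these formulas. On each resulting part, every summand of (2) is constant. Add their values.

Each stage makes polynomially many calls on families of polynomial size. There are $d+1$ stages and at most $(d+1)^2$ variables, so the total time is polynomial for fixed $d$.

To obtain the rows, descend from the root. At each minimum, fix the earlier algebraic coordinates $z$ on that branch and find a point $b$ in the computed minimizing set. Each branch involves at most $d+1$ such choices, so the encodings have polynomial size. Different branches are encoded separately. □

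**Proof of Theorem 3.** (i) Put $\nu=|\mathcal S|$. For a support $\mathcal T$, let $\mathcal V_{\mathcal T}$ be the Zariski closure of $f(\mathbb C^{\mathcal T})$. It is irreducible, and its dimension is the generic rank of the derivative. By (C3), $\dim\mathcal V_{\mathcal S}=\nu$.

For each $\mathcal T$ with $|\mathcal T|\le\nu$, define a proper closed subset $W_{\mathcal T}$ of $\mathcal V_{\mathcal S}$ as follows.

- If $\mathcal V_{\mathcal T}\ne\mathcal V_{\mathcal S}$, take their intersection. It is proper by irreducibility, since $\dim\mathcal V_{\mathcal T}\le\nu$.
- If $\mathcal V_{\mathcal T}=\mathcal V_{\mathcal S}$, then $|\mathcal T|=\nu$ and the derivative is generically injective. Consider the points of $\mathbb C^{\mathcal T}$ where it is not injective, or where a polynomial in (4) that is not identically zero vanishes. They form a set of dimension less than $\nu$. Take the closure of its image.

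Exclude those $A$ with $f(A)\in\bigcup_{\mathcal T}W_{\mathcal T}$, a proper algebraic subset. For the remaining $A$, every representation with at most $\nu$ nonzero entries has exactly $\nu$ and has the stated properties. On each support of size $\nu$, the representations form a compact set of isolated points. They are therefore finite in number.

(ii) The first claim follows from (i) and Theorem 2. For the second, use the two costs

$$\phi_\pm(b)=2\|b\|_0\pm\mathbf 1\{\operatorname{supp}(b)=\{v\}\}.$$

A representation has at most one row with support $\{v\}$. So, among representations of in-degree at most $d$, every minimizer of either cost is sparsest, and hence regular. Theorem 2 therefore computes both minima exactly.

The minimum for $\phi_+$ is $2\nu$ exactly when $v$ is an outcome in some sparsest representation of in-degree at most $d$. The minimum for $\phi_-$ is $2\nu-1$ exactly when $v$ is not an outcome in one of them. These two answers decide the question. □

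**Proof of Theorem 4.** At a terminal matrix $P(L)$, repeatedly choose $i$ with $P_{ii}>0$, output $b=Pe_i/\sqrt{P_{ii}}$, and subtract $bb^\top$ from $P$. Each step removes a unit vector of the current subspace and annihilates row and column $i$. This gives an orthonormal basis with at most $h+(h-1)+\dots+(h-r+1)$ nonzero entries, which is (5).

The squared entries of these vectors are ratios of products of minors of the terminal matrix. Also, $h$ and $r$ are determined by polynomially many sign conditions. The validity and running time arguments of Theorem 2 therefore still apply.

It remains to bound the cost, and we may assume $k>d+1$. Follow the choices in Theorem 1. We claim that at stage $w\le d+2$, the remaining block rows are $w,\dots,k$ and lie in a single set $J$. This is clear for $w=1$.

Suppose it holds at a stage $w\le d+1$. The tight subsets of $\{w,\dots,k\}$ are exactly the intervals $\{w,\dots,i\}$. Thus $\{w,\dots,k\}$ is tight, and its only atom is $\{w\}$. By fact (b), it lies in one piece $U_s$, and $j_s=w$. This proves the claim.

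All chosen rows consequently have at most $d+1$ nonzero entries. At stage $d+2$ no row outside the block can remain, because the level is at least $d+2$. The only nonempty terminal set is $\{d+2,\dots,k\}$. Formula (5) assigns it $\sum_{j=d+2}^kj$, which is its cost in $A$. □

## Appendix B: Proofs of the sample results

**Proof of Theorem 5.** Put $\eta=\|\hat\Sigma-\Sigma\|+R^{-1}$ and $M=(q/\kappa)^{c_0(d+1)}$, where $c_0$ is a sufficiently large absolute constant.

*One stage is stable.* Consider a matrix $P=P(L_J)$ in the reference run. Suppose that $\|\hat P-P\|\le e$, where $\eta\le e$ and $Me<\tau$.

The matrices $\Sigma$, $P$ and $H$ have norms at most $1/\kappa$. The determinants, traces and entries of $G_s$ are polynomials of degree $O(d+1)$ in the entries of $P$ and $\Sigma$. The absolute values of their coefficients sum to at most $q^{O(d+1)}$. Matrix square roots and their inverses are Lipschitz near $\Sigma$, with constants polynomial in $q/\kappa$.

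Together with Weyl's inequality, these bounds show that each tested quantity changes by at most $(q/\kappa)^{O(d+1)}e\le Me<\tau$. Its true value is either zero or at least $\kappa\ge2\tau$. Hence all decisions in Steps 1–3 agree with the reference run.

By the Davis–Kahan theorem [6], the error in $E_s$ is at most a constant times the error in $\Sigma^{1/2}G_s\Sigma^{1/2}$, divided by $\kappa$. The error in every piece is therefore at most $(q/\kappa)^{O(d+1)}e$.

Round $Ra_{j_s}/\|a_{j_s}\|_\infty$ to an integer vector and normalize it with $\hat\Sigma$. The resulting $\hat b\in\mathcal D_R$ has support contained in that of $a_{j_s}$, and $\|\hat b-a_{j_s}\|\le(q/\kappa)^{O(1)}\eta$. For large enough $c_0$, every matrix passed to the next stage has error at most $Me$.

*A run of low cost exists.* The initial error is at most $M\eta$. Following the reference run, all terminal errors are at most $M^{d+2}\eta$, and the true terminal matrices are zero. With $c=3c_0+1$, condition (7) gives $M^{d+3}\eta<\tau$. This justifies every use of the preceding step and shows that all terminal tests pass. The optimal cost is thus at most $\|A\|_0$.

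*Every run of finite cost fits.* Let such a run choose $b_1,\dots,b_k$. By construction, $\hat\Sigma^{-1}$ is the sum of the $b_ib_i^\top$ and of at most $(q+1)^{d+1}$ terminal matrices. Therefore

$$\Big\|\sum_{i=1}^k\hat\Sigma^{1/2}b_ib_i^\top\hat\Sigma^{1/2}-\mathbf I\Big\|\le(q+1)^{d+1}\tau\le\frac1{q+1}.$$

Each summand has trace one. Taking traces gives $|k-q|<1$, so $k=q$ and

$$\|\hat B\hat\Sigma\hat B^\top-\mathbf I\|\le(q+1)^{d+1}\tau.$$

In particular, $\hat B$ is nonsingular and $\|\hat B\|^2\le4/\kappa$. Replacing $\hat\Sigma$ by $\Sigma$ adds at most $4\eta/\kappa\le\tau$, which gives the stated bound.

If that bound is below $\Delta$, the support of $\hat B$ contains the support of a representation. When $A$ is sparsest, both supports must have exactly $\|A\|_0$ elements, so they coincide. □

**Proof of Corollary 1.** Since $\eta=O_p(n^{-1/2})=o_p(\tau)$, Theorem 5 applies with probability tending to one. It gives the support claim and $\|f(\hat B)-\Sigma^{-1}\|=O_p(n^{-1/3})$.

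On each sparsest support, $f$ is proper. By Theorem 3(i), its fiber over $\Sigma^{-1}$ consists of finitely many points with injective derivative. Hence $\hat B$ lies within $O_p(n^{-1/3})$ of one of them. Order its rows to give a nonzero diagonal, and let $\theta^{(\hat k)}$ be the corresponding parameter vector.

Injectivity of the derivative and the assumption on the measurement model give nonsingular restricted information at each $\theta^{(k)}$. Thus $\tilde\theta^{(k)}$ exists with probability tending to one and is root-$n$ consistent. The averaged Gaussian log-likelihood has third derivatives that are locally bounded in probability. A Newton step from within $O_p(n^{-1/3})$ of $\tilde\theta^{(k)}$ therefore ends within $O_p(n^{-2/3})$ of it. There are finitely many $k$, so this also holds for $\hat k$. □
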